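# GWE: Optimal PAC Exponents for Policy Learning without ε and δ

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PAC algorithm is normally told the accuracy $\epsilon$ or the confidence $\delta$ that it must reach. TSEB, a Thompson sampling algorithm with an exploration bonus, is told neither, yet it is claimed to be $\epsilon$-optimal with probability $1-\delta$ after $O(\epsilon^{-2}\log(1/\delta))$ steps. We determine exactly which bounds $\tilde O(\epsilon^{-\alpha})\log^\beta(1/\delta)$ such an agent can have in discounted MDPs with $S$ states. For the time to converge, in MDPs of bounded diameter, the condition is $\alpha\ge S+1$ and $1/\beta\le1-S/\alpha$. For the number of sub-optimal steps, in arbitrary MDPs, it is $\alpha\ge2$ and $1/\beta\le(1-1/\alpha)^S$. The lower bounds cover every randomized agent. The matching upper bounds come from a new algorithm, GWE.

## 1 INTRODUCTION

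An agent in an unknown Markov Decision Process (MDP) has to give up some reward in order to learn. A PAC guarantee limits how long it behaves more than $\epsilon$ worse than optimally, except with probability $\delta$. The usual algorithms use $\epsilon$ and $\delta$ to decide when they have explored enough.

Thompson sampling has no such inputs. Neither does TSEB (Prasanna, Chandar and Ravindran, 2015), which adds a decaying bonus to the sampled rewards. Theorem 4.2 and Table 1 of that paper nevertheless claim the sample complexity
$$O\big(SAf_0\,\epsilon^{-2}\log(1/\delta)\big),$$
where $f_0$ does not depend on $\epsilon$ or $\delta$. This is a claim about one agent at all accuracies and all confidence levels. The paper presents it both as a time after which the agent has converged and as a number of sub-optimal steps.

We ask for the best guarantee of this kind that any agent can have. Under both readings the TSEB bound is unattainable, whatever the prior, bonus or episode lengths. The two readings have different answers, and in both the number of states enters the exponents.

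Our contributions are the following.

- **Time to converge.** We find all attainable exponents. The least exponent of $1/\epsilon$ is $S+1$, and the best bound with that exponent is $\tilde O(\epsilon^{-(S+1)})\log^{S+1}(1/\delta)$.
- **Number of sub-optimal steps.** We again find all attainable exponents. The rate $\epsilon^{-2}$ can be kept, and the best bound that keeps it is $\tilde O(\epsilon^{-2})\log^{2^S}(1/\delta)$.
- **An algorithm.** Gap-Weighted Exploration (GWE) attains every point of both boundaries.

Section 2 sets up the problem and Section 3 defines GWE. Section 4 proves the two characterizations, and Section 5 treats regret. Sections 6 and 7 give related work and conclusions.

## 2 PRELIMINARIES

The MDP has $S\ge1$ states, $A\ge2$ actions and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. Playing a pair $x=(s,a)$ gives a random reward in $[0,1]$ with mean $r(x)$ and a next state drawn from $P(\cdot|x)$. Write $Pf(x)=\sum_{s'}P(s'|x)f(s')$. The *gap* of $x$ is $\Delta(x)=V^*(s)-Q^*(x)$.

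An agent maps the history $h_t=(s_1,a_1,r_1,\dots,s_t)$ to a distribution $\pi_t$ over actions. It is *parameter-free* if this map depends on neither $\epsilon$ nor $\delta$. Let $\mathbb E_t=\mathbb E[\cdot|h_t]$ and $x_t=(s_t,a_t)$. Following Kakade (2003), the sub-optimality at step $t$ is
$$G_t=V^*(s_t)-\mathbb E_t\sum_{k\ge0}\gamma^kr_{t+k}=\mathbb E_t\sum_{k\ge0}\gamma^k\Delta(x_{t+k}).\tag{1}$$
The time to converge and the number of sub-optimal steps are
$$M_\epsilon=\sup\{t:G_t>\epsilon\},\qquad N_\epsilon=\#\{t:G_t>\epsilon\},$$
with $\sup\emptyset=0$.

**Attainable exponents.** Let $X$ be $M$ or $N$. A pair $\alpha,\beta>0$ is *attainable* for $X$ on a class of MDPs if there are a parameter-free agent and constants $C,c$ such that
$$\Pr\Big(X_\epsilon>C\epsilon^{-\alpha}\log^c(e/\epsilon)\log^\beta(e/\delta)\Big)\le\delta\tag{2}$$
in every MDP of the class, for all $\epsilon,\delta\in(0,1)$.

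For $M_\epsilon$ we use MDPs of *diameter* at most $D$: from any state, some policy reaches any other state in expected time at most $D$. Without such a restriction, an unseen state could first be entered arbitrarily late.

Below, $C$ and $c$ are positive constants that may change from line to line. They may depend on $S,A,\gamma,D$, the exponents and the constants in (2), but not on $\epsilon,\delta$, time or the MDP. We write $L=\log(e/(\epsilon\delta))$.

**The empirical model.** Let $n_t(x)$ count the plays of $x$ before step $t$, and put $\rho_t(x)=1/(n_t(x)+1)$. Let $\hat r_t,\hat P_t$ be the empirical estimates, taken to be zero and uniform for an unplayed pair. Let $\hat V_t,\hat\Delta_t$ be the optimal values and gaps of the empirical MDP. Define
$$\ell(n)=\log\frac{e(n+1)}\delta,\qquad z(n)=\min\Big\{1,\frac{\ell(n)}{n+1}\Big\},\qquad z_t(x)=z(n_t(x)).$$
Note that $\rho_t\le z_t\le1$. The Hoeffding and Bernstein inequalities, with a union bound over pairs and sample sizes, give an event $\mathcal E$ of probability at least $1-\delta$ on which
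$$\big|\big(\hat r_t-r+\gamma(\hat P_t-P)V\big)(x)\big|\le C_e\sqrt{z_t(x)},\qquad \hat P_t(s'|x)\le2P(s'|x)+Cz_t(x).\tag{3}$$
Here $C_e$ is a constant, and (3) holds for all $t,x,s'$ and all $V$ with values in $[0,H]$.

**A martingale inequality.** Let $Z_t\in[0,b]$ be determined by $h_{t+1}$, and let $\lambda\in(0,1]$. With probability at least $1-\delta$, for all $n$,
$$(1-\lambda/2)\sum_{t\le n}\mathbb E_tZ_t\le\sum_{t\le n}Z_t+\frac b\lambda\log\frac1\delta.\tag{4}$$
This follows from Ville's inequality and $e^{-\lambda y}\le1-\lambda(1-\lambda/2)y$ on $[0,1]$. It holds for any filtration.

## 3 GWE ALGORITHM

At each step $t$, GWE does the following.

1. Solve the empirical MDP.
2. Propose a uniformly random action $a$.
3. Play $a$ with probability $q_t(s_t,a)$. Otherwise play an action whose empirical gap is zero.
4. Update the estimates.

There is one acceptance rule $q_t$ for each criterion. In both, an action with empirical gap zero is always accepted. Let $g_t=\mathbb E_t\hat\Delta_t(x_t)$ be the estimated cost of exploring.

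**Clock rule.** With $\eta_t=t^{-1/\alpha}$, set $q_t(x)=\min\{1,\eta_t/\hat\Delta_t(x)\}$. Then $g_t\le\eta_t$.

**Bonus rule.** For $\alpha\ge2$, put
$$\sigma=\frac\alpha{\alpha-1},\qquad q(I,d)=\min\{1,(I/d^\alpha)^{\sigma-1}\},\qquad \phi(I,d)=I\,q(I,d).$$
Starting from $J_t^0=0$, compute for $k=1,\dots,S$
$$I_t^k=\rho_t+\hat P_tJ_t^{k-1},\qquad J_t^k(s)=\max_a\phi\big(I_t^k(s,a),\hat\Delta_t(s,a)\big).$$
Set $q_t(x)=q(I_t^S(x),\hat\Delta_t(x))$.

This rule propagates a count bonus through a nonlinear Bellman update and uses the result to set probabilities. Both $I^k_t$ and $J^k_t$ are nondecreasing in $k$ and at most $k$. Since $(\sigma-1)(\alpha-1)=1$, we have $(q(I,d)\,d)^\alpha\le\phi(I,d)$. Hence
$$g_t^\alpha\le J_t^S(s_t).\tag{5}$$

## 4 THEORETICAL ANALYSIS OF GWE

### 4.1 CHAIN WORLD

All lower bounds use one family of MDPs. Put $\kappa=\gamma^{S-1}/(4S)$. The chain $\mathcal C_\mu$ has states $1,\dots,S$ and starts in state 1.

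- *Back* pays $\kappa$ and leads to state 1. Any extra actions are copies of it.
- *Forward* in state $i<S$ pays 0 and leads to $i+1$.
- *Forward* in state $S$ pays a Bernoulli$(\mu)$ reward and leads to state 1.

The diameter is at most $S$. Let $p_t=\pi_t(\text{forward})$, which is the same function of the history for every $\mu$. The gaps are as follows.

**(C1)** If $\mu\le\kappa$, then $V^*\equiv\kappa H$. Forward has gap $\kappa$ in states $i<S$ and gap $\kappa-\mu$ in state $S$.

**(C2)** If $\mu>\kappa$, back has gap $\mu-\kappa$ in state $S$.

**(C3)** If $\mu=1/2$, back has gap at least $\kappa$ everywhere, so $G_t\ge\kappa(1-p_t)$.

To see (C3), note that always moving forward has value $V(i)=\gamma^{S-i}/(2(1-\gamma^S))$, and that $V(i)-\kappa-\gamma V(1)\ge(1-\gamma)V(1)-\kappa\ge\kappa$.

Think of the Bernoulli rewards as read in order from a tape. Let $E$ be an event about the trajectory up to a stopping time, possibly infinite, on which at most $m$ entries have been read by that time. Then $E$ depends only on the agent's coins and the first $m$ entries. Therefore
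$$\Pr\nolimits_{1/2}(E)\ge2^{-m}\Pr\nolimits_\mu(E),\qquad \big|\Pr\nolimits_{\kappa+\xi}(E)-\Pr\nolimits_{\kappa-\xi}(E)\big|\le C\xi\sqrt m\tag{6}$$
for every $\mu$ and every $0<\xi\le\kappa/2$. The second bound is Pinsker's inequality.

We also record two consequences of (2). First, $G_t\to0$ almost surely. Second, apply (2) with $(\epsilon,\delta)=(2^{-j},2^{-j-2})$ for all $j\ge1$. Since $X_\epsilon$ is nonincreasing in $\epsilon$ and vanishes for $\epsilon\ge H$, every $\nu>\alpha$ has a constant $K\ge1$ such that, throughout the class,
$$\Pr\big(X_\epsilon\le K\epsilon^{-\nu}\text{ for all }\epsilon>0\big)\ge3/4.\tag{7}$$

The lower bounds use (1) only through $G_t\ge\mathbb E_t\Delta(x_t)$. They therefore also hold if one evaluates the agent's current stationary policy, or conditions on the model that a Thompson sampler has drawn.

### 4.2 TIME TO CONVERGE

**Theorem 4.1.** *Let $D\ge S$. The pair $(\alpha,\beta)$ is attainable for $M_\epsilon$ on MDPs of diameter at most $D$ if and only if*
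$$\alpha\ge S+1\quad\text{and}\quad\frac1\beta\le1-\frac S\alpha.$$
*For $\alpha\ge S+1$, GWE with the clock rule satisfies, with probability at least $1-\delta$,*
$$M_\epsilon\le C\big(\epsilon^{-\alpha}+(L/\epsilon)^{\alpha/(\alpha-S)}\big).\tag{8}$$

*Outline of the Proof.* An agent that converges at rate $t^{-1/\alpha}$ makes about $T^{1-j/\alpha}$ runs of $j$ costly moves by time $T$. Runs of length $S$ are its only way to correct a bad estimate at the end of the chain, which determines $\beta$. Runs of length $S-1$ must supply the $\epsilon^{-2}$ samples needed to act well in the last state, which determines $\alpha$.

*Proof of necessity.* Assume (2), and take $\nu>\max\{\alpha,S\}$. By (7), the event
$$\mathcal G=\{G_t\le(K/t)^{1/\nu}\text{ for all }t\}$$
has probability at least $3/4$ in every chain.

Call step $t$ *rare* if the agent moves forward and $p_t\le(K/t)^{1/\nu}/\kappa$. For $0\le j\le S$, steps $t,\dots,t+j-1$ are all rare with probability at most $\kappa^{-j}(K/t)^{j/\nu}$. By Markov's inequality, with probability at least $3/4$ the number of such runs starting by time $T$ is at most
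$$m_j(T)=CT^{1-j/\nu}.\tag{9}$$

*The exponent $\alpha$.* Suppose $\alpha<S+1$, and choose $\nu<S+1$. Let $0<\xi\le\kappa/2$.

In $\mathcal C_{\kappa-\xi}$, state $S$ is almost surely visited infinitely often. Indeed, consider the event that $p_t\to0$ and at most $m$ entries are ever read. It is null in $\mathcal C_{1/2}$, where (C3) forces $p_t\to1$. By (6) it is null in $\mathcal C_{\kappa-\xi}$, where (C1) forces $p_t\to0$. This holds for every $m$.

Let $T=\lceil K(3/\xi)^\nu\rceil$, and let $\tau$ be the first visit to state $S$ at or after $T$. Let $E$ be the event that $\tau<\infty$, $p_\tau\le1/3$, and at most $m_{S-1}(T)$ entries are read before $\tau$.

In $\mathcal C_{\kappa-\xi}$, on $\mathcal G$, we have $\xi p_\tau\le G_\tau\le\xi/3$, and every visit to $S$ follows a run of $S-1$ rare steps. So (9) gives $\Pr_{\kappa-\xi}(E)\ge1/2$. In $\mathcal C_{\kappa+\xi}$, the event $E$ implies $G_\tau\ge2\xi/3$ by (C2), which violates $\mathcal G$. So $\Pr_{\kappa+\xi}(E)\le1/4$. But
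$$\xi^2m_{S-1}(T)\le C\xi^{S+1-\nu}\to0\quad\text{as }\xi\to0,$$
contradicting (6). Hence $\alpha\ge S+1$.

*The exponent $\beta$.* Take any $\nu>\alpha$. In $\mathcal C_0$, on $\mathcal G$, every read ends a run of $S$ rare steps. For large $T$, with probability at least $1/2$, we therefore have $p_T\le1/2$ and at most $m=m_S(T)$ reads by time $T$. By (6) and (C3),
$$\Pr\nolimits_{1/2}(M_{\kappa/4}\ge T)\ge2^{-m-1}.$$
Now (2) with $\delta=2^{-m-2}$ gives $T\le C(m+1)^\beta$. Letting $T\to\infty$ yields $\beta(1-S/\nu)\ge1$. Finally let $\nu\downarrow\alpha$. ∎

*Proof of sufficiency.* When $\alpha\ge S+1$ we have $\alpha/(\alpha-S)\le\alpha$. Also $L\le\log(e/\epsilon)\log(e/\delta)$. So it suffices to prove (8).

Put $\delta'=\epsilon\delta/(4H^2)$, and use $\mathcal E$ at confidence $\delta'$. For a constant $K_0\ge2SH$ chosen below, define
$$\ell_t=\log\frac{eSAt^2}{\delta'},\qquad \zeta_t=\frac{\ell_t}{t\eta_t^S},\qquad w_t=K_0(\eta_t+\zeta_t).$$
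Note that $w_u\le2w_t$ for $t/2\le u\le t$. Let $e_t=\hat r_t-r+\gamma(\hat P_t-P)V^*$. We will show that, with probability at least $1-2\delta'$,
$$|e_t(x)|\le\Delta(x)/2+w_t\quad\text{for all }t,x.\tag{10}$$

*Step 1: gap estimates.* The Bellman equations give
$$\hat V_t(s)-V^*(s)=\max_a\big[-\Delta+e_t+\gamma\hat P_t(\hat V_t-V^*)\big](s,a).$$
If (10) holds at time $t$, it follows that $\|\hat V_t-V^*\|_\infty\le Hw_t$, and then
$$|\hat\Delta_t(x)-\Delta(x)|\le\Delta(x)/2+2Hw_t.\tag{11}$$

*Step 2: visits.* Any state can be reached from any other by at most $S-1$ transitions, each of probability at least $1/(SD)$. Otherwise the states reachable in this way would form a proper subset whose exit probability is below $1/D$ at every step, contradicting the diameter bound.

Fix $t\ge2S$ and $x=(s,a)$, and put $\bar\Delta=\frac32\Delta(x)+4Hw_t$. The interval $[t/2,t)$ contains at least $t/(4S)$ disjoint blocks of $S$ steps. Call a block a *success* if, at some step $u$ in it, $x$ is played or $\hat\Delta_u(x)>\bar\Delta$.

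Before time $t$, every action has probability at least $\eta_t/(AH)$. By following a path to $s$, a block succeeds with conditional probability at least
$$\Big(\frac{\eta_t}{AHSD}\Big)^{S-1}\frac{\eta_t}{A(\eta_t+\bar\Delta)}\ge\frac{c\,\eta_t^S}{\Delta(x)/2+w_t}.$$
Apply (4) to the blocks with $\lambda=1$ and failure probability $e^{-\ell_t}$. With probability at least $1-\delta'$, for all $t\ge2S$ and all $x$,
$$\#\{\text{successes}\}+\ell_t\ge\frac{c\,t\eta_t^S}{\Delta(x)/2+w_t},\tag{12}$$
where $c$ does not depend on $K_0$. Let $\mathcal E'$ be the intersection of this event with $\mathcal E$.

*Step 3: induction on $t$.* Work on $\mathcal E'$. For $t<2S$, (10) holds because $|e_t|\le H\le w_t$. For larger $t$, the induction hypothesis and (11) show that every success contains a play of $x$. By (3) and (12),
$$e_t(x)^2\le\frac{C\ell_t}{n_t(x)+\ell_t}\le C_2\,\zeta_t\,\big(\Delta(x)/2+w_t\big),$$
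with $C_2$ independent of $K_0$. Choose $K_0\ge C_2$. Then $C_2\zeta_t\le w_t$, which proves (10).

*Step 4: values.* On $\mathcal E'$, (11) gives $\mathbb E_t\Delta(x_t)\le2g_t+4Hw_t\le6Hw_t$ for every $t$. By (1),
$$G_t\le6H^2\sup_{u\ge t}w_u+H^2\Pr(\mathcal E'\text{ fails}\mid h_t).$$
By Doob's maximal inequality, the last term ever exceeds $\epsilon/2$ with probability at most $4H^2\delta'/\epsilon=\delta$. The first term is at most $\epsilon/2$ once $t$ exceeds the right side of (8). ∎

### 4.3 NUMBER OF SUB-OPTIMAL STEPS

**Theorem 4.2.** *The pair $(\alpha,\beta)$ is attainable for $N_\epsilon$ on all MDPs with $S$ states and $A$ actions if and only if*
$$\alpha\ge2\quad\text{and}\quad\frac1\beta\le\Big(1-\frac1\alpha\Big)^S.$$
*For $\alpha\ge2$, GWE with the bonus rule satisfies, with probability at least $1-\delta$,*
$$N_\epsilon\le C\big(\epsilon^{-\alpha}L\log(e/\epsilon)+\epsilon^{-2}L^{\sigma^S}\big).\tag{13}$$

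*Outline of the Proof.* In $n$ visits to a state, the agent can afford about $n^{1-1/\alpha}$ forward moves. Applying this map once per state gives the lower bound. For the upper bound, we rank the states by how much their values are underestimated. At rank $k$, GWE plays an optimal action with probability at least $cL^{-(\sigma^k-\sigma^{k-1})}$, and these exponents telescope.

**Lemma 4.3.** *Let $\nu>1$, $K\ge1$, $\theta=1-1/\nu$ and $B=(4S/\theta)^\nu K$. Suppose that in $\mathcal C_0$, with probability at least $3/4$, $\#\{t:p_t>u\}\le Ku^{-\nu}$ for all $u>0$. Then for every integer $T\ge B$,*
$$\Pr\nolimits_{1/2}(N_{\kappa/4}\ge T/2)\ge2^{-B(T/B)^{\theta^S}-1}.$$

*Proof.* On the assumed event, the $j$-th largest $p_t$ is at most $(K/j)^{1/\nu}$. So any $n$ of them sum to at most $K^{1/\nu}n^\theta/\theta$. Put $b_i=B(T/B)^{\theta^i}$. Then $b_0=T$ and
$$K^{1/\nu}b_{i-1}^\theta/\theta=b_i/(4S).$$

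Count forward moves in state $i$ only while the sum of $p_t$ over visits to $i$, including the current visit, is at most $b_i/(4S)$. This count has mean at most $b_i/(4S)$. Hence, with probability at least $1/2$, the assumed event holds and the $i$-th count is at most $b_i$ for every $i$.

In that case, suppose state $i$ has at most $b_{i-1}$ visits by time $T$. All of them are covered by the count, so they produce at most $b_i$ forward moves. By induction on $i$, at most $b_S$ entries are read by time $T$. Also, at most $2^\nu K\le T/2$ steps have $p_t>1/2$. Apply (6) and (C3). ∎

*Proof of necessity in Theorem 4.2.* Suppose first that $\alpha<2$. Use the one-state chains $\mathcal C_{\kappa\pm\xi}$, padded with unreachable states. By (2), $N_{\xi/3}\le n$ with probability at least $3/4$, for an integer $n=o(\xi^{-2})$. Consider the event that $p_t\le1/3$ in most of the first $2n+1$ steps. It has probability at least $3/4$ in one chain and at most $1/4$ in the other. This contradicts (6) as $\xi\to0$.

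Now let $\nu>\alpha\ge2$, and return to the $S$-state chains. In $\mathcal C_0$ we have $G_t\ge\kappa p_t$, so (7) gives the hypothesis of Lemma 4.3. The lemma and (2) give $T\le CT^{\beta(1-1/\nu)^S}$ for all large $T$. Let $T\to\infty$, and then $\nu\downarrow\alpha$. ∎

The upper bound needs one more lemma. Call functions $f_t$ on the states *stable* if $f_t$ is determined by $h_t$, takes values in $[0,C]$, and satisfies $\|f_{t+1}-f_t\|_\infty\le C\rho_t(x_t)$.

One observation changes $\hat r_t,\hat P_t,\rho_t$ by at most $C\rho_t(x_t)$. By contraction, the same is true of $\hat V_t$ and $\hat\Delta_t$. The continuous function $\phi$ equals $I$ when $d^\alpha\le I$ and $(I/d)^\sigma$ otherwise. Its partial derivatives are bounded in absolute value by $\sigma$ and $\sigma I^{1-1/\alpha}$. Thus $\hat V_t$ and all the $J_t^k$ are stable.

**Lemma 4.4.** *Let $f_t^0=0$, and let $f_t^1,\dots,f_t^S$ be stable. Let $y_t$ be $z_t$ or $\sqrt{z_t}$, and let $\Gamma_1,\dots,\Gamma_S\ge1$. Suppose that on $\mathcal E$, whenever $f_t^k(s_t)>0$, there are an action $a$ and a number $0\le\omega\le\min\{1,\Gamma_k\pi_t(a)\}$ with*
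$$f_t^k(s_t)\le C\omega\,(y_t+Pf_t^{k-1})(s_t,a).$$
*Then there is a constant $C_1$, independent of the $\Gamma_k$, such that for each $v>0$,*
$$\sum_t\big(f_t^S(s_t)-C_1v\big)^+\le C_1\Gamma_1\cdots\Gamma_S\Big(\sum_t\big(y_t(x_t)-v\big)^++L\Big)$$
*on $\mathcal E$, outside an event of probability at most $S\delta$.*

*Proof.* By stability and $\rho_t\le y_t$, there is a constant $C_0$ with
$$f_t^k(s_t)\le C_0\,\omega\,\mathbb E\big[y_t(x_t)+f_{t+1}^{k-1}(s_{t+1})\,\big|\,h_t,\ a_t=a\big].$$
Set $v_0=0$, $v_k=C_0(v+v_{k-1})$ and $Y_t^k=(f_t^k(s_t)-v_k)^+$. The two bounds on $\omega$ give
$$Y_t^k\le C_0\Gamma_k\,\mathbb E_t\big[(y_t(x_t)-v)^++Y_{t+1}^{k-1}\big].$$
By (4) with $\lambda=1$,
$$\sum_tY_t^k\le C\Gamma_k\Big(\sum_t(y_t(x_t)-v)^++\sum_tY_t^{k-1}+L\Big).$$
Induct on $k$, starting from $Y^0_t=0$. ∎

*Proof of sufficiency in Theorem 4.2.* It suffices to prove (13). Put $u=\epsilon/(8H)$ and work on $\mathcal E$.

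Fix a constant $c>0$. If $z(n)>c\epsilon^\alpha$, then $n$ is at most polynomial in $L/\epsilon$. Consequently $\ell(n)\le CL$, that is,
$$z(n)>c\epsilon^\alpha\ \Longrightarrow\ z(n)\le CL/(n+1).\tag{14}$$
Summing over the successive counts of each pair, and using $\alpha\ge2$, gives
$$\sum_t\big(\sqrt{z_t(x_t)}-c\epsilon\big)^+\le\frac{CL}\epsilon,\qquad \sum_t\big(z_t(x_t)-c\epsilon^\alpha\big)^+\le CL\log\frac e\epsilon.\tag{15}$$

*Step 1: the cost of exploring.* By (3), $I_t^k\le C(z_t+PJ_t^{k-1})$. Let $a$ attain the maximum in $J_t^k(s_t)$, and put $\omega=q(I_t^k(s_t,a),\hat\Delta_t(s_t,a))$. Since $I_t^k\le I_t^S$, we have $\omega\le A\pi_t(a)$.

So Lemma 4.4 applies with $f^k=J^k$, $y=z$, $\Gamma_k=A$ and $v=u^\alpha/C_1$. Together with (5) and (15), it gives
$$\sum_t(g_t-u)^+\le u^{1-\alpha}\sum_t\big(J_t^S(s_t)-u^\alpha\big)^+\le C\epsilon^{1-\alpha}L\log\frac e\epsilon.\tag{16}$$

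*Step 2: underestimation.* Fix $t$ and drop it from the notation. Put
$$U=V^*-\hat V-u,\qquad b=(C_e\sqrt z-u/H)^+.$$
By (14), $\alpha\ge2$ and $z\le1$, we have $b^\alpha\le CL\rho$.

Let $a^*$ be optimal at $s$, and let $x=(s,a^*)$. Subtract the two Bellman equations at $x$, and use (3) with $V=\hat V$ or $V=V^*$. For both $P'=P$ and $P'=\hat P$ this gives
$$w:=U(s)+\hat\Delta(x)\le b(x)+\gamma P'U(x).$$

Let $U_{(1)}\ge\dots\ge U_{(S)}$ be the sorted values of $U^+$, and put $U_{(S+1)}=0$. Define
$$f^k=(U-U_{(k+1)})^+.$$
These functions are stable, with $f^0=0$ and $f^S=U^+$.

Suppose $f^k(s)>0$. Then $U(s)\ge U_{(k)}\ge0$, so $U\le f^{k-1}+U(s)\le f^{k-1}+w$ in every state. Substituting above gives
$$\max\{f^k(s),\hat\Delta(x)\}\le w\le H\big(b+P'f^{k-1}\big)(x).\tag{17}$$

We claim that $(f^k)^\alpha\le CL^{\sigma^k}J^k$ in every state. This is clear for $k=0$. Assume it for $k-1$, and let $f^k(s)>0$. Jensen's inequality and (17) with $P'=\hat P$ give
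$$w^\alpha\le C\big(L\rho+L^{\sigma^{k-1}}\hat PJ^{k-1}\big)(x)\le R_kI^k(x),\qquad R_k=CL^{\sigma^{k-1}}\ge1.$$
Since $\hat\Delta(x)\le w$,
$$q\big(I^k(x),\hat\Delta(x)\big)\ge R_k^{1-\sigma}.\tag{18}$$
Hence $J^k(s)\ge R_k^{1-\sigma}I^k(x)\ge R_k^{-\sigma}w^\alpha$, which proves the claim.

By (18), whenever $f_t^k(s_t)>0$ we have $\pi_t(a^*)\ge1/\Gamma_k$, where
$$\Gamma_k=AR_k^{\sigma-1}=CL^{\sigma^k-\sigma^{k-1}}.$$
Now (17) with $P'=P$ is the hypothesis of Lemma 4.4, with $\omega=1$ and $y=\sqrt z$. The product of the $\Gamma_k$ is $CL^{\sigma^S-1}$. Taking $v=u/C_1$ and using (15),
$$\sum_t\big(V^*(s_t)-\hat V_t(s_t)-2u\big)^+\le CL^{\sigma^S}/\epsilon.\tag{19}$$

*Step 3: overestimation.* Let $O_t=\hat V_t(s_t)-\mathbb E_t\sum_k\gamma^kr_{t+k}$. The empirical Bellman equation, (3) and the stability of $\hat V_t$ give
$$O_t\le g_t+\mathbb E_t\big[C\sqrt{z_t(x_t)}+\gamma O_{t+1}\big].$$
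Put $Y_t=(O_t-2Hu)^+\le H$. Since $2Hu=2u+2\gamma Hu$,
$$Y_t\le(g_t-u)^++\mathbb E_t\big[(C\sqrt{z_t(x_t)}-u)^++\gamma Y_{t+1}\big].$$
Sum over $t\le n$, apply (4) with $\lambda=1-\gamma$, and move $\gamma\sum_{t\le n}Y_t$ to the left. By (15) and (16), for every $n$,
$$\frac{1-\gamma}2\sum_{t\le n}Y_t\le C\epsilon^{1-\alpha}L\log\frac e\epsilon.\tag{20}$$

Finally, $G_t=V^*(s_t)-\hat V_t(s_t)+O_t$ and $2u+2Hu\le\epsilon/2$. So each step with $G_t>\epsilon$ contributes at least $\epsilon/2$ in total to the sums in (19) and (20). The failure probability is at most $(2S+2)\delta$, and rescaling $\delta$ proves (13). ∎

### 4.4 WEAKER FORMS OF THE TSEB CLAIM

One might settle for a polynomial in $1/\delta$, or tune TSEB's trade-off parameter to $\epsilon$. Neither change rescues the claim.

**Corollary 4.5.** *No parameter-free agent, even one that knows $S,A,\gamma$, has a PAC bound on $N_\epsilon$ that is polynomial in $S,A,H,1/\epsilon$ and $1/\delta$.*

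*Proof.* Take $A=2$, $S\ge2$ and $\gamma=1-1/S$, so that $\kappa\ge1/(4eS)$. Suppose the bound is $(SH/(\epsilon\delta))^d$ with $d\ge1$. The union bound used for (7) gives the hypothesis of Lemma 4.3 with $\nu=2d$ and $K=(4S/\kappa)^{2d}$. So $B$ is polynomial in $S$.

Take $T=\lfloor B\,2^{\theta^{-S}}\rfloor$. Then $N_{\kappa/4}$ is doubly exponential in $S$ with probability at least $2^{-2B-1}$. The assumed bound at $\delta=2^{-2B-2}$ is only $2^{\mathrm{poly}(S)}$. ∎

**Proposition 4.6.** *Let $\epsilon<\kappa/2$. Suppose an agent, which may depend on $\epsilon$, satisfies $\Pr(N_\epsilon>K\log(e/\delta))\le\delta$ for all $\delta$, in both $\mathcal C_0$ and $\mathcal C_{1/2}$. Then $K\ge(\kappa/\epsilon)^S/3$.*

*Proof.* In $\mathcal C_0$, with probability at least $3/4$, at most $n_0=K\log(4e)$ steps have $p_t>\epsilon/\kappa$. Reads end disjoint runs of $S$ forward moves. By time $T$, the expected number of runs containing none of these steps is at most $T(\epsilon/\kappa)^S$.

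So, with probability at least $1/2$, there are at most $n_0$ such steps and at most $m=n_0+4T(\epsilon/\kappa)^S$ reads by time $T$. By (6) and (C3), $T-n_0\le K\log(e2^{m+2})$. Divide by $T$ and let $T\to\infty$. ∎

Table 1 compares the guarantees.

**Table 1.** Dependence on $\epsilon$ and $\delta$, omitting constants and powers of $\log(1/\epsilon)$.

| Algorithm | Inputs | Criterion | Bound |
|---|---|---|---|
| Lattimore and Hutter (2012) | $\epsilon,\delta$ | count | $\epsilon^{-2}\log(1/\delta)$ |
| UBEV (Dann et al., 2017) | $\delta$ | count, episodic | $\epsilon^{-2}\,\mathrm{polylog}(1/\delta)$ |
| Inq (Cohen et al., 2019) | neither | both | finite, no rate |
| TSEB, as claimed | neither | both | $\epsilon^{-2}\log(1/\delta)$, unattainable |
| GWE, clock rule | neither | time | $\epsilon^{-(S+1)}\log^{S+1}(1/\delta)$ |
| GWE, bonus rule | neither | count | $\epsilon^{-2}\log^{2^S}(1/\delta)$ |

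## 5 ARGUMENTS ON REGRET

Let $\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\Delta(x_t)$. The TSEB paper also argues that its bonus preserves logarithmic regret. This is incompatible with (2) for any exponents, by an argument familiar from bandits.

In $\mathcal C_0$, put $m=\mathrm{Reg}(T)/\kappa=\mathbb E\sum_{t\le T}p_t$. With probability at least $1/2$, the first $T$ steps contain at most $4m$ reads and at most $8m$ steps with $p_t>1/2$. Then (6), (C3) and (2) give $T-8m\le C(m+1)^\beta$. So the regret grows polynomially in $T$.

Square-root regret is compatible with (2). Integrating the tail bound (13) gives $\mathbb EN_\epsilon=\tilde O(\epsilon^{-\alpha})$, so the bonus rule has
$$\mathrm{Reg}(T)\le\int_0^H\min\{T,\mathbb EN_\epsilon\}\,d\epsilon=\tilde O(T^{1-1/\alpha}).$$
For $\alpha=2$ this is $\tilde O(\sqrt T)$.

## 6 RELATED WORK

Lattimore and Hutter (2012) give upper and lower bounds of order $\epsilon^{-2}\log(1/\delta)$ for agents that know both parameters. Dann et al. (2017) remove the input $\epsilon$ in episodic MDPs, and Liu et al. (2024) study the corresponding last-iterate guarantee. Both keep $\delta$. Dann et al. also show that a finite PAC bound rules out sublinear expected regret when the policy actually drawn is evaluated. Definition (1) averages over the agent's randomization, which is what makes our upper bounds possible.

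Almost sure convergence of $G_t$ to zero is known as strong asymptotic optimality. Exploration that fades without stopping appears in Singh et al. (2000). Leike et al. (2016) show that Thompson sampling can fail to be strongly asymptotically optimal.

The closest earlier work is Cohen et al. (2019). Their agent Inq achieves strong asymptotic optimality in general environments by tying exploration probabilities to information gain. They observe that a multi-step expedition has to be re-randomized at every step, but they give no rates. Our theorems give the exact price of that requirement in finite MDPs.

In bandits, Fan and Glynn (2024) and Simchi-Levi et al. (2023) use changes of measure to show that low typical regret forces heavy tails. Our case $S=1$ is the PAC counterpart of that trade-off. Khodadadian and Moharrami (2025) prove upper bounds on regret tails in episodic MDPs, with exponents that do not depend on $S$. We know of no published result that gives either of our boundaries for $S\ge2$.

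Several ingredients are borrowed. The chain is a variant of the one in Strens (2000), which the TSEB paper uses for experiments. The clock rule is inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). The $1/n$ bonus is from Kolter and Ng (2009). Bounding a power of the cost by an information term, as in (5), follows Russo and Van Roy (2014). Clipping small errors follows Simchowitz and Jamieson (2019).

## 7 CONCLUSION

We determined the PAC exponents available to an agent that, like TSEB, is told neither $\epsilon$ nor $\delta$. The claimed pair $(2,1)$ must be replaced by $(S+1,S+1)$ for the time to converge and by $(2,2^S)$ for the number of sub-optimal steps. In each case the second exponent can be lowered only by raising the first, along the boundary that GWE attains.

We have not optimized the powers of $\log(1/\epsilon)$ or the leading constants. Our constants grow very quickly with $S$, and Corollary 4.5 shows that the constant in (13) cannot be polynomial in $S,A,H$. Their exact growth is not determined here.
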